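# Intervention under Vanishing Noise: Conservation Laws and Sharp Rates in Smooth Resource Sharing Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sufficiently strong intervention device that observes users exactly can enforce a target by threat alone. This paper asks when that conclusion survives a small amount of noise. We consider games with scalar actions, analytic payoffs, and a punishment that is worst for all users. The device reads an analytic, monotone sensor with smooth additive noise of size $\sigma$. The target is interior, every user wants to exceed it, and the punishment strictly deters deviations. We show that symmetries of the device impose conservation laws on equilibria near the target. If both extreme actions are unattractive to every user and a rank condition holds, these laws are the only obstruction: the target is a limit of exact equilibria if and only if it satisfies them. Apart from borderline cases, the best error has order $\sigma^{1/k}$ when it takes $k\ge2$ users moving together to break all profitable symmetries. For a generic sensor, one noisy number and an on-off punishment enforce the target with error $O(\sqrt\sigma)$ for any fixed number of users, by means of mixed actions.

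## I. Introduction

A user of a shared channel keeps the benefit of its own traffic and passes much of the congestion cost to others. Park and van der Schaar [1] proposed to correct this with an intervention device, which observes a signal of usage and degrades the service according to an announced rule. They showed that a strong enough device attains the best feasible performance under perfect monitoring. They also showed that noise can cause a loss in finite games. In their two-action example, the loss disappears as the signal becomes accurate.

Usage levels are typically continuous, however, and a device may measure only one aggregate quantity. Without noise this is harmless, since every unilateral deviation changes a strictly monotone aggregate. With noise, expected punishment is smooth, so each of the $N$ users must satisfy a first-order condition. One signal and one punishment appear to give the manager a single slope with which to meet $N$ equations. We therefore ask two questions.

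1. Which targets that are sustainable without noise remain approximately sustainable as the noise vanishes?
2. How fast can they be approached?

The answers depend on the *symmetries* of the device. Informally, a symmetry lets each user make a small adjustment, depending only on its own action, so that the adjustments cancel in the sensor once they are weighted by the users' exposure to punishment. Under Assumptions 1 and 2 below, we obtain the following results.

- A profitable symmetry keeps every equilibrium outcome away from the target, uniformly in $\sigma>0$ (Proposition 1). If no extreme action is tempting and a rank condition holds, nothing else does (Proposition 3).
- Apart from borderline cases, the best error has order $\sigma^{1/k}$ when $k\ge2$ is the number of users needed to break all profitable symmetries. Every $k\in\{2,\dots,N\}$ occurs (Corollary 1).
- A generic sensor, even a scalar one, allows error $O(\sqrt\sigma)$ (Corollary 2). With a scalar sensor, an on-off punishment, no tempting extreme action, and users who need different slopes, $\sqrt\sigma$ is then the exact order of the manager's loss at a nondegenerate optimum. Pure actions leave a loss that does not vanish (Corollary 3).

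The positive results use randomization in two ways. Users dither slightly, so that a single reading identifies the realized action profile. They also take distant actions with small probability, which creates additional readings at which the manager can choose slopes.

Section II sets up the model. Section III gives the impossibility results, and Section IV gives the matching constructions. Each of these two sections ends with an example. Section V discusses earlier work, and Section VI concludes.

## II. Intervention Games with Noisy Sensors

There are $N\ge2$ users. User $i$ chooses $a_i\in A_i=[\underline a_i,\overline a_i]$, and $A=\prod_iA_i$. The device observes
$$y=h(a)+\sigma\xi\in\mathbb R^d,$$
where $h$ is the *sensor* and $\xi$ is independent noise. It then takes an action $a_0$ in a compact subset $A_0$ of a Euclidean space. The users' payoffs are $u_i(a_0,a)$, and the manager's payoff is $u_0(a_0,a)$.

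An *intervention rule* is a measurable map $f:\mathbb R^d\to\Delta(A_0)$. It induces expected payoffs $v_i(f,a)$. Following [1], $f$ *sustains* a profile $\alpha$ of independent mixed actions if $\alpha$ is a Nash equilibrium for these payoffs. The pair $(f,\alpha)$ is then *attainable*. We write $v_0^*(\sigma)$ for the supremum of the manager's payoff over attainable pairs, and $\partial_i$ for $\partial/\partial a_i$.

**Assumption 1.** The payoffs and the sensor are real analytic on neighborhoods of their domains. The first coordinate $\phi$ of $h$ satisfies $\partial_i\phi>0$ on $A$ for all $i$. The noise has a density $\psi$ of Schwartz class, such as a Gaussian. There are $\underline a_0,\overline a_0\in A_0$ such that the users' losses
$$\ell_i(a_0,a)=u_i(\underline a_0,a)-u_i(a_0,a)$$
satisfy $0\le\ell_i(a_0,a)\le\ell_i(\overline a_0,a)$ and $\ell_i(\overline a_0,a)>0$ everywhere.

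Thus $\underline a_0$ means no intervention and $\overline a_0$ means maximal intervention, as in [2]. Write $u_i^0=u_i(\underline a_0,\cdot)$ and fix a target $a^*$.

**Assumption 2.** The target lies in the interior of $A$, and for every user $i$:

1. $g_i\triangleq\partial_iu_i^0(a^*)>0$;
2. $u_i(\overline a_0,\beta,a_{-i}^*)<u_i^0(a^*)$ for all $\beta\in A_i$;
3. $u_i^0(\underline a_i,a_{-i}^*)<u_i^0(a^*)$ and $u_i^0(\overline a_i,a_{-i}^*)\ne u_i^0(a^*)$.

An action $\beta$ is *tempting* for user $i$ if $u_i^0(\beta,a_{-i}^*)>u_i^0(a^*)$. User $i$ is *capped* if $\overline a_i$ is tempting. When $\sigma=0$, the target is sustained at no cost by playing $\overline a_0$ unless $y=h(a^*)$.

**Definition 1.** The *error* of an attainable pair is $\mathbb E[\,|a-a^*|+|a_0-\underline a_0|\,]$. Its infimum at noise level $\sigma$ is $\mathrm{err}(\sigma)$.

For a tuple $\lambda$ of smooth functions $\lambda_i:A_i\to\mathbb R$, define
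$$R_\lambda(a_0,a)=\sum_i\lambda_i(a_i)\,\ell_i(a_0,a)\,\partial_ih(a),\qquad G_\lambda(a)=\sum_i\lambda_i(a_i)\,\partial_iu_i^0(a).$$

**Definition 2.** The tuple $\lambda$ is *feasible* if $\lambda_i(\overline a_i)\le0$ for every capped user, and *profitable* if $G_\lambda(a^*)>0$. For $0\le k\le N$, a feasible $\lambda$ is a *$k$-symmetry* if $R_\lambda(a_0,a)=0$ for all $a_0$ and all $a$ that differ from $a^*$ in at most $k$ coordinates. The cone of $k$-symmetries is $\Lambda_k$. An $N$-symmetry is called a *symmetry*.

For example, suppose that no user is capped, all users suffer the same loss, and $h=\sum_ia_i$. Then any constants $\lambda_i$ with zero sum form a symmetry.

Put $\omega_i(a)=\ell_i(\overline a_0,a)\,\partial_i\phi(a)>0$. If $\lambda\in\Lambda_1$ and $\nu_i=\lambda_i(a_i^*)$, the first coordinate of $R_\lambda(\overline a_0,\cdot)=0$ gives
$$\nu\cdot\omega(a^*)=0,\qquad \lambda_i(\beta)=-\sum_{j\ne i}\nu_j\,\frac{\omega_j(\beta,a_{-i}^*)}{\omega_i(\beta,a_{-i}^*)}.\tag{1}$$
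For any $\nu\perp\omega(a^*)$, let $\lambda^\nu$ be the analytic tuple defined by (1). It satisfies $\lambda_i^\nu(a_i^*)=\nu_i$. We may thus regard $\Lambda_1\supseteq\dots\supseteq\Lambda_N$ as polyhedral cones in $\mathbb R^N$, with $G_\lambda(a^*)=\nu\cdot g$.

Below, $c$ and $C$ denote positive constants that do not depend on $\sigma$ or on the attainable pair. They may depend on the game, including $N$.

## III. Obstructions to Intervention under Noise

### A. Analytical Results

**Proposition 1.** *Let Assumptions 1 and 2 hold.*

*(i) If some symmetry is profitable, then $\inf_{\sigma>0}\mathrm{err}(\sigma)>0$.*

*(ii) If $1\le k\le N$ and some $(k-1)$-symmetry is profitable, then $\mathrm{err}(\sigma)\ge c\,\sigma^{1/k}$ for $0<\sigma\le1$.*

Both parts follow from one inequality.

**Lemma 1.** *There is $e_0>0$ such that, for every $\sigma>0$, every attainable pair with error at most $e_0$, and every feasible $\lambda$,*
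$$\mathbb E\sum_i\lambda_i(a_i)\,\partial_iu_i(a_0,a)\le\frac{\|\nabla\psi\|_1}{\sigma}\,\mathbb E\max_{a_0'\in A_0}|R_\lambda(a_0',a)|.\tag{2}$$

*Proof.* Let $e$ be the error, and let $V_i(\beta)$ be user $i$'s expected payoff from action $\beta$. We have $V_i(\beta)\le u_i^0(\beta,a_{-i}^*)+Ce$, while the equilibrium payoff is at least $u_i^0(a^*)-Ce$. For small $e$, the only endpoint that can be played is therefore the upper endpoint of a capped user. There $V_i'\ge0$, and at interior best responses $V_i'=0$. Hence $\lambda_i(a_i)V_i'(a_i)\le0$ almost surely.

Differentiation under the integral gives
$$\partial_iv_i(f,a)=\mathbb E[\partial_iu_i(a_0,a)\mid a]+\frac1\sigma\iint\ell_i(a_0,a)\,\partial_ih(a)\cdot\nabla\psi(w)\;f(da_0\mid h(a)+\sigma w)\,dw.$$
Multiply by $\lambda_i(a_i)$, sum over $i$, and take expectations. The left side becomes nonpositive, and the integrands on the right add up to $R_\lambda\cdot\nabla\psi$. This yields (2). ∎

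*Proof of Proposition 1.* The left side of (2) is $G_\lambda(a^*)+O(e)$, which is at least $c$ when $e$ is small. For a symmetry the right side is zero, which proves (i).

For (ii), write $R_\lambda=\sum_IR^I$, where $I$ runs over sets of users and
$$R^I(a_0,a)=\sum_{J\subseteq I}(-1)^{|I\setminus J|}R_\lambda(a_0,a_J,a_{-J}^*).$$
The terms with $|I|<k$ vanish. Every other term is the integral of a mixed derivative over a box, so $|R^I|\le C\prod_{i\in I}|a_i-a_i^*|$. The actions are independent, and so the right side of (2) is at most $Ce^k/\sigma$. ∎

If no user is capped, $\Lambda_N$ is a vector space. Proposition 1(i) then says that an approachable target must satisfy the *conservation law* $G_\lambda(a^*)=0$ for every symmetry $\lambda$.

### B. Illustrative Example (Linear Service Quality)

Consider the example of [1, Sec. IV-B], normalized so that
$$u_i=a_i\,[q-a_0-S]^+,\qquad S=\sum_ja_j.$$
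Here $a_0\in[0,\overline a_0]$ and $a_i\in[0,\overline a_i]$. We take $\overline a_i\ge q$, as in [1, Fig. 5]. That figure shows two-dimensional regions of sustainable profiles for two users, and an exact reading of $S$ sustains all of them. The example does not satisfy Assumption 1, but its conservation law can be proved directly.

**Proposition 2.** *In this example, let $y=S+\sigma\xi$, with noise as in Assumption 1. If $a^*$ gives every user a positive payoff and its coordinates are not all equal, then $\inf_{\sigma>0}\mathrm{err}(\sigma)>0$.*

*Proof.* Under any rule, $v_i(f,a)=a_iQ(S)$, where $Q$ is the expected quality. The function $Q$ is Lipschitz. Its one-sided derivatives satisfy $Q'_+\ge Q'_-$, because the noise density is smooth and $[\cdot]^+$ is convex.

Let $\pi_i>0$ be user $i$'s equilibrium payoff. Its best responses lie in $[\pi_i/q,q)$ and so are interior. At a best response $a_i$,
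$$\mathbb E[Q'_+(S)\mid a_i]\le-\pi_i/a_i^2\le\mathbb E[Q'_-(S)\mid a_i].$$
Both inequalities must be equalities. Therefore $\pi_i\,\mathbb E[a_i^{-2}]=-\mathbb E\,Q'_+(S)$ is the same for all users. Along a sequence of attainable pairs with error tending to zero, this quantity tends to $(q-\sum_ja_j^*)/a_i^*$. Hence all $a_i^*$ are equal. ∎

Thus, among targets with positive payoffs, at most the diagonal of those regions survives noise in the measurement of total usage.

## IV. Performance with Intervention under Vanishing Noise

### A. Analytical Results

The next two propositions are converses to Proposition 1.

**Proposition 3.** *Let Assumptions 1 and 2 hold, and suppose that no user is capped. Let $\lambda^1,\dots,\lambda^n$ be a basis of $\Lambda_N$, and put $G=(G_{\lambda^1},\dots,G_{\lambda^n})$. Suppose that the Jacobian $G'(a^*)$ has rank $n$. Then*
$$\lim_{\sigma\to0}\mathrm{err}(\sigma)=0\quad\Longleftrightarrow\quad G(a^*)=0.$$
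*In particular, the error tends to zero if $\Lambda_N=\{0\}$.*

**Proposition 4.** *Let Assumptions 1 and 2 hold, and let $1\le k\le N$. Suppose that $G_\lambda(a^*)<0$ for every nonzero $\lambda\in\Lambda_k$, as is the case when $\Lambda_k=\{0\}$. If $k\ge2$, then $\mathrm{err}(\sigma)=O(\sigma^{1/k})$. If $k=1$, then $\mathrm{err}(\sigma)=O(\sigma^{1-\epsilon})$ for every $\epsilon\in(0,1)$.*

We prove both by reducing the design of a rule to a finite problem, using four lemmas. Fix $k\ge1$.

*Test points.* Call $(a_0,a)$ a *test point* if $a$ differs from $a^*$ in at most $k$ coordinates, each of which is an interior tempting action. Since $g_i>0$, every user has an open interval of such actions. By analyticity, if $R_{\lambda^\nu}$ vanishes at all test points, then it vanishes whenever $a$ differs from $a^*$ in at most $k$ coordinates. Since $R_{\lambda^\nu}$ is linear in $\nu$, finitely many test points suffice for this conclusion. Fix such a finite set.

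Let $a_0^1,\dots,a_0^m$ list $\overline a_0$ and the intervention actions other than $\underline a_0$ that occur in this set, with $a_0^m=\overline a_0$. We represent a mixed intervention by a point of
$$P=\Big\{p\in\mathbb R_+^m:\sum_jp_j\le1\Big\},$$
with the remaining probability on $\underline a_0$. The point $\overline p=(0,\dots,0,1)$ is maximal intervention, and $\mathbf 1=(1,\dots,1)$. Put
$$L_i(a)=(\ell_i(a_0^j,a))_{j\le m},\qquad u_i(p,a)=u_i^0(a)-p\cdot L_i(a),\qquad W_i(a)=L_i(a)\,\partial_ih(a)^{\mathsf T}.$$

*Labels.* Let $\zeta>0$ be the smallest slack in part 2 of Assumption 2. Fix an integer $M\ge5$ with $\ell_i/M\le\zeta/2$ everywhere, for all $i$. User $i$ receives a finite set $B_i$ of labels, each with a nominal position:

- $M$ *main* labels at $a_i^*$;
- one *rare* label at each of its tempting actions that occurs in the chosen test points;
- if it is capped, one more rare label at $\overline a_i$, called its *cap label*.

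A *placement* $x$ assigns an action $x_l$ to every label $l$. We consider only placements near the nominal one, $x^0$, and cap labels never move. For $b\in B=\prod_iB_i$, let $x_b\in A$ be the corresponding action profile and $|b|$ the number of rare labels in $b$. Each user draws each of its rare labels with probability $\eta$ and otherwise draws a main label uniformly. This defines $\alpha$.

*Designs.* A *design* consists of $x$, $\eta$, *levels* $p_b\in P$, and *slopes* $Z_b\in\mathbb R^{m\times d}$. The level and slope will be the value and derivative of the expected intervention at the reading $h(x_b)$. For $l\in B_i$, write $b=(l,b_{-i})$ and define
$$U_i(l)=\sum_{b_{-i}}\alpha(b_{-i})\,u_i(p_b,x_b),\qquad U_i'(l)=\sum_{b_{-i}}\alpha(b_{-i})\big[\partial_iu_i(p_b,x_b)-\langle W_i(x_b),Z_b\rangle\big].$$
The design is *balanced* if, for every user $i$:

- (B1) $U_i(l)$ is the same for all $l\in B_i$;
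- (B2) $U_i'(l)\ge0$ at a cap label and $U_i'(l)=0$ at every other label.

The first lemma provides the levels.

**Lemma 2.** *There are vectors $p_b(x,\eta,t)\in\mathbb R^m$, smooth near $(x^0,0,0)$, that satisfy (B1) and have the following properties. For $|b|\ge1$, they stay in a compact subset of the interior of $P$. For $|b|=0$,*
$$p_b=t\mathbf 1+\Big(\sum_i\theta_{b_i}\Big)\overline p.\tag{3}$$
*The numbers $\theta_l$ in (3) average to zero over each user's main labels. They vanish if each user's main labels share one position. In particular, they are $O(|x-x^0|)$, uniformly in $\eta$ and $t$.*

*Proof.* Introduce one unknown $\theta_l$ for every label, and a small constant $\kappa$. Use (3) if $|b|=0$. Put $p_b=\kappa\mathbf 1+\theta_l\overline p$ if $l$ is the only rare label in $b$, and $p_b=\kappa\mathbf 1$ if $|b|\ge2$.

Let $\overline U_i$ and $\overline\theta_i$ be averages over user $i$'s main labels. Impose the square linear system
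$$U_i(l)-\overline U_i=\overline\theta_i\quad(l\text{ main}),\qquad U_i(l)=\overline U_i\quad(l\text{ rare}).$$
Averaging the first group of equations gives $\overline\theta_i=0$, so every solution satisfies (B1).

At $(x^0,0,0)$, the first group reads $-\ell_i(\overline a_0,a^*)(\theta_l-\overline\theta_i)=\overline\theta_i$. It forces $\theta_l=0$ for all main labels. The second group then reads
$$u_i(\kappa\mathbf 1+\theta_l\overline p,\,x_l^0,a_{-i}^*)=u_i^0(a^*).$$
This has a unique solution. For $\kappa=0$ the solution lies in $(0,1)$, because $x_l^0$ is tempting and is strictly deterred by $\overline a_0$. Fix $\kappa>0$ so small that all levels with $|b|\ge1$ are interior.

The system is nonsingular at $(x^0,0,0)$, so nearby it has a unique solution, which is smooth. If each user's main labels share a position, uniqueness makes their values $\theta_l$ equal, and hence zero. ∎

We turn to the slopes. Set $Z_b=0$ for $|b|>k$, and put $Y_b=\alpha(b)Z_b$ for $|b|\le k$. Condition (B2) becomes
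$$T_xY+r=\gamma,\tag{4}$$
where $r\ge0$ is supported on the cap labels and, for $l\in B_i$,
$$(T_xY)_l=\sum_{b:\,b_i=l,\ |b|\le k}\langle W_i(x_b),Y_b\rangle,\qquad\gamma_l=\sum_{b:\,b_i=l}\alpha(b)\,\partial_iu_i(p_b,x_b).$$

**Lemma 3.** *A vector $(\lambda_l)$ is orthogonal to the range of $T_{x^0}$ and nonpositive at cap labels if and only if there is $\lambda\in\Lambda_k$ with $\lambda_l=\lambda_i(x_l^0)$ for all $i$ and $l\in B_i$.*

*Proof.* Orthogonality means that $\sum_i\lambda_{b_i}W_i(x_b^0)=0$ whenever $|b|\le k$. Every $k$-symmetry satisfies this condition.

For the converse, note that the $(m,1)$ entry of $W_i$ is $\omega_i>0$. The equations with $|b|=0$ show that $\lambda_l$ takes one value $\nu_i$ on user $i$'s main labels, and that $\nu\perp\omega(a^*)$. The equations with $|b|=1$ give $\lambda_l=\lambda_i^\nu(x_l^0)$ on rare labels. The equations now say that $R_{\lambda^\nu}$ vanishes at all the chosen test points. Together with the sign condition, this gives $\lambda^\nu\in\Lambda_k$. ∎

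The placement must make readings distinguishable and hard to imitate. A *discrepancy* is any of the following finitely many functions of $x$. The first kind is
$$D(x)=|\phi(x_b)-\phi(x_{b'})|,\qquad b\ne b'.$$
The second kind is
$$D(x)=\min_{\beta\in A_i}\big\{|\phi(\beta,x_z)-\phi(x_b)|+|\phi(\beta,x_{z'})-\phi(x_{b'})|\big\}.$$
Here $b,b'\in B$ and $z,z'\in B_{-i}$, and we require that for some $j\ne i$ the label $z_j$ is main and differs from both $b_j$ and $z_j'$. Every discrepancy is Lipschitz and involves at most four labels of each user.

**Lemma 4.** *Every discrepancy $D$ has a* pivot*, namely a label $l$ other than a cap label such that $D(x)+D(x')\ge c\,|x_l-x_l'|$ whenever $x$ and $x'$ differ only at $l$.*

*Proof.* For the first kind, choose $j$ with $b_j\ne b_j'$. One of these two labels is not a cap label, and $\partial_j\phi\ge c$.

For the second kind, take $l=z_j$ and suppose that $x_l'-x_l=s>0$. Let $\beta,\beta'$ be minimizers at $x,x'$, and put $E=D(x)+D(x')$. The move leaves $x_{z'}$ unchanged and does not decrease $\phi(x_{b'})$. The second terms therefore give $\beta'\ge\beta-CE$. The move also leaves $x_b$ unchanged, so the first terms give
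$$E\ge\phi(\beta',x_z')-\phi(\beta,x_z)\ge cs-CE.\qquad∎$$

The last lemma converts a design into an exact equilibrium. Let $\delta_b$ be the distance from $p_b$ to the boundary of $P$.

**Lemma 5.** *For every $\epsilon\in(0,1)$ there are $\eta_0,\sigma_0,C_0>0$ with the following property. Let $0<\sigma\le\sigma_0$, and suppose that a balanced design satisfies:*

*(a) $\eta\le\eta_0$, $|x-x^0|\le\eta_0$, and $|p_b|\le\eta_0$ whenever $|b|=0$;*

*(b) every discrepancy is at least $\Delta$, where $\Delta\ge\sigma^{1-\epsilon}$;*

*(c) $\delta_b\ge C_0(\Delta+\sigma|Z_b|)$ for all $b$.*

*Then some rule sustains $\alpha$ and induces the mixed intervention $p_b$ at each profile $x_b$.*

*Proof.* See Appendix A. ∎

The resulting pair has error at most
$$C\Big(\eta+|x-x^0|+\max_{|b|=0}|p_b|\Big).\tag{5}$$

*Proof of Proposition 4.* Use the levels of Lemma 2. At $(x^0,0,0)$, the right side of (4) is the vector $\gamma^0$ that equals $g_i/M$ on user $i$'s main labels and zero on rare labels.

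Lemma 3 describes the polar of the polyhedral cone $\{T_{x^0}Y+r\}$. A nonzero element of that polar has inner product $G_\lambda(a^*)<0$ with $\gamma^0$. Hence $\gamma^0$ is interior to the cone. It follows that the linear map $(Y,r)\mapsto T_{x^0}Y+r$ is onto, and that $\gamma^0$ has a preimage with $r>0$ at every cap label. Both properties persist under small perturbations. So (4) has a solution with $|Y|\le C$ for all $(x,\eta,t)$ near $(x^0,0,0)$. For $\eta>0$, this gives
$$|Z_b|\le C\eta^{-|b|}\qquad(|b|\le k).$$

Next, place all labels other than cap labels independently and uniformly within distance $\eta$ of their nominal positions. Conditioning on everything but the pivot, Lemma 4 shows that a given discrepancy is below $\Delta$ with probability at most $C\Delta/\eta$. A union bound gives a placement at which every discrepancy is at least $\Delta=c\eta$.

Take $t=C_1\eta$, and let $\eta\ge\sigma$ be small. For $|b|=0$, Lemma 2 gives $p_b\in P$ and $\delta_b\ge(C_1-C)\eta$, while $|Z_b|\le C$. The constants $C$ do not depend on $C_1$, so (c) holds for these $b$ when $C_1$ is large. For $|b|\ge1$, we have $\delta_b\ge c$ and $\sigma|Z_b|\le C\sigma\eta^{-k}$. Thus (c) holds for these $b$ when $\eta$ and $\sigma\eta^{-k}$ are small.

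If $k\ge2$, take $\eta=C_2\sigma^{1/k}$ with $C_2$ large. Then $\Delta\ge\sigma^{2/3}$ for small $\sigma$. If $k=1$, take $\eta=\sigma^{1-\epsilon}$. Then $\Delta\ge\sigma^{1-\epsilon/2}$ for small $\sigma$. In both cases Lemma 5 applies, and (5) is $O(\eta)$. ∎

*Proof of Proposition 3.* Necessity is Proposition 1(i). For sufficiency, let $G(a^*)=0$, take $k=N$, and use the levels of Lemma 2.

For $x$ near $x^0$, the $n$ vectors $(\lambda_i^j(x_l))_l$ are independent and orthogonal to the range of $T_x$. By Lemma 3, they span the orthogonal complement of the range at $x^0$. Rank is lower semicontinuous, so they span it at nearby $x$ as well. Hence (4) is solvable exactly when
$$\Phi(x,\eta,t)\triangleq\Big(\mathbb E\sum_i\lambda_i^j(x_{b_i})\,\partial_iu_i(p_b,x_b)\Big)_{j\le n}=0.$$

Let $\overline x_i$ be the mean position of user $i$'s main labels. The numbers $\theta_l$ in (3) have mean zero and are $O(|x-x^0|)$. Therefore
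$$\Phi(x,0,0)=G'(a^*)(\overline x-a^*)+O(|x-x^0|^2).\tag{6}$$
By the rank condition and the implicit function theorem, for small $\eta>0$ the function $\Phi(\cdot,\eta,\eta)$ has a zero $x^\eta$ at which each user's main labels share one position, and $x^\eta\to x^0$ as $\eta\to0$. At $x^\eta$, we have $p_b=\eta\mathbf 1$ for $|b|=0$, so all levels are interior.

In a small neighborhood of $x^\eta$, the zeros form a manifold $X$ on which the levels remain interior. By taking $\eta$ and the neighborhood small, we make the tangent spaces of $X$ as close as we wish to the kernel of the linear term in (6).

Fix a discrepancy $D$. That kernel contains a vector that moves the pivot at unit speed and moves no other label involved in $D$. Indeed, a rare pivot can move alone. A main pivot can be offset by an uninvolved main label of the same user, since $M\ge5$. From any zero of $D$ in $X$, follow a curve in $X$ whose velocity is close to this vector. Lemma 4 and the Lipschitz property show that $D$ becomes positive immediately. The zeros of $D$ therefore form a closed, nowhere dense subset of $X$.

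There are finitely many discrepancies, so all of them are positive at some $x\in X$ arbitrarily close to $x^\eta$. Fix a balanced design at this placement. It does not depend on $\sigma$, and Lemma 5 applies with $\Delta=\sqrt\sigma$ for all small $\sigma$. Thus (5) bounds $\limsup_{\sigma\to0}\mathrm{err}(\sigma)$. Letting $\eta\to0$ completes the proof. ∎

Combining the upper and lower bounds gives the exact rate.

**Corollary 1.** *Under Assumptions 1 and 2, let $k^*$ be the least $k\ge1$ for which no $k$-symmetry is profitable. If there is no such $k$, the error is bounded away from zero. Otherwise, suppose that $g$ is not on the boundary of the polar cone of $\Lambda_{k^*}$. Then $\mathrm{err}(\sigma)=\Theta(\sigma^{1/k^*})$ if $k^*\ge2$, and $\mathrm{err}(\sigma)=O(\sigma^{1-\epsilon})$ for every $\epsilon\in(0,1)$ if $k^*=1$.*

*Proof.* When $k^*$ exists, $g$ lies in the interior of the polar cone, so $\nu\cdot g<0$ for all nonzero $\nu\in\Lambda_{k^*}$. Apply Propositions 1 and 4. ∎

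For given cones, the excluded vectors $g$ form a null set.

Every value $k^*=k\in\{2,\dots,N\}$ occurs. Take $\ell_i=a_0$, no capped users, a nonconstant vector $g$, and the sensor
$$h(a)=\sum_ia_i+\chi\sum_{|I|=k}\prod_{i\in I}(a_i-a_i^*)^2$$
with small $\chi>0$. The gradient of the second term vanishes when fewer than $k$ users move. Hence $\Lambda_1=\dots=\Lambda_{k-1}$ consists of the constants with zero sum, and some of these are profitable. When exactly the users in a set $I$ of size $k$ move, $R_\lambda=0$ requires $\sum_{i\in I}\lambda_i/(a_i-a_i^*)\equiv0$. Thus $\Lambda_k=\{0\}$.

For most sensors, pairs of users are enough.

**Corollary 2.** *Fix $d\ge1$, and fix payoffs and a target satisfying Assumptions 1 and 2. Among the sensors allowed by Assumption 1, those with $\Lambda_2=\{0\}$ contain a set that is open and dense in the $C^3$ topology. For these sensors, $\mathrm{err}(\sigma)=O(\sqrt\sigma)$.*

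Finally, we return to the question in [1] of whether the best feasible performance can be reached.

**Corollary 3.** *Let Assumptions 1 and 2 hold. Put $\overline v_0=u_0(\underline a_0,a^*)$, and suppose that*
$$u_0(a_0,a)\le\overline v_0-c\,\big(|a-a^*|^2+|a_0-\underline a_0|\big)\quad\text{for all }(a_0,a).\tag{7}$$

*(i) We have $c\,\mathrm{err}(\sigma)^2\le\overline v_0-v_0^*(\sigma)\le C\,\mathrm{err}(\sigma)$.*

*(ii) Suppose also that $d=1$, no user is capped, $g$ is not parallel to $\omega(a^*)$, and $\ell_i(a_0,a)/\ell_i(\overline a_0,a)$ depends only on $a_0$. Then $\overline v_0-v_0^*(\sigma)\ge c\sqrt\sigma$ for $\sigma\le1$, and the loss is $\Theta(\sqrt\sigma)$ if $\Lambda_2=\{0\}$. Attainable pairs with pure user actions have a loss bounded away from zero.*

Both corollaries are proved in Appendix B. The last hypothesis in (ii) holds for every on-off device.

### B. Illustrative Example (Random Access with Priorities)

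Let $N\ge3$ users offer Poisson traffic at rates $a_i\in[\underline a,\overline a]$ to a slotted channel, and let the device jam at rate $a_0\in[0,\overline a_0]$. With $S=\sum_ja_j$, user $i$'s throughput is $u_i=a_ie^{-a_0-S}$. The manager maximizes $\sum_iw_i\ln u_i$, where the weights are positive, sum to one, and are not all equal. Assume that
$$0<\underline a<w_i<\overline a,\qquad\overline a_0>w_i-1-\ln w_i\qquad\text{for all }i.$$
The optimum is $a^*=w$. Condition (7) and both assumptions hold in each of the three cases below. With $\mu_i(\beta)=\beta\lambda_i(\beta)$, the equation $R_\lambda=0$ reads $\sum_i\mu_i(a_i)\,\partial_ih(a)=0$, and
$$G_\lambda(a^*)=e^{-1}\sum_i\mu_i(w_i)\,\frac{1-w_i}{w_i}.$$

*Case 1: A linear sensor.* Let $h=S$, and let $\overline a$ be so large that $\overline ae^{-\overline a}<w_ie^{-w_i}$ for all $i$. No user is capped. Constants $\mu_i$ with zero sum give symmetries, and some are profitable because the weights differ. The loss is bounded away from zero for all $\sigma>0$, although it is zero at $\sigma=0$.

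*Case 2: A distorted sensor.* Keep the same $\overline a$, and let $h=S+\chi\sum_{i<j}a_ia_j$ for any fixed $\chi>0$. A 2-symmetry satisfies
$$\sum_i\mu_i(a_i)\,[1+\chi(S-a_i)]=0$$
on every coordinate plane through $a^*$. Differentiating in $a_i$ and $a_j$ gives $\mu_i'(a_i)+\mu_j'(a_j)=0$ for all $i\ne j$. Since $N\ge3$, every $\mu_i$ is constant. Differentiating in $a_j$ alone now gives $\sum_{i\ne j}\mu_i=0$ for all $j$, so $\mu=0$. Moreover, $g_i/\omega_i(a^*)$ is proportional to
$$\frac{1-w_i}{w_i\,[1+\chi(1-w_i)]},$$
which is strictly decreasing in $w_i$. By Corollary 3, the loss is $\Theta(\sqrt\sigma)$.

*Case 3: A linear sensor and a rate limit.* Let $h=S$ and $\overline a\le1$. Every user is capped. By (1), a 1-symmetry has constant $\mu_i$ with zero sum, and feasibility makes each of them nonpositive. Hence $\Lambda_1=\{0\}$, and the loss is $O(\sigma^{1-\epsilon})$ for every $\epsilon\in(0,1)$.

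Better accuracy alone cannot repair Case 1. An arbitrarily small distortion of the sensor repairs it, and so does a rate limit that is slack at the target.

## V. Comparison with Existing Approaches

The framework is due to Park and van der Schaar [1]. Continuous actions under perfect monitoring are studied in [1], [2], and, for power control, in [4]. The imperfect monitoring results of [1] and [3] concern finitely many actions. The results above show that with continuous actions the limit of accurate monitoring can differ from exact monitoring, and they identify the cause of the difference.

In the theory of teams, Holmström [5] showed that group penalties enforce efficiency when output is observed exactly. His approximation under uncertainty chooses a penalty for each agent, which a device that punishes all users at once cannot do. Battaglini [6] characterized generic efficiency under budget balance and limited liability by a lower bound on the dimension of output. In our setting, where payoffs can be destroyed and users can mix, one dimension generically suffices.

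The closest construction is that of Legros and Matthews [7]. They approach efficiency in deterministic partnerships by having one partner take an inefficient action with small probability. Our rare labels, and the cap label in particular, adapt their idea. Their approximation improves as liability grows. Here punishments remain bounded, and rare events matter because expected punishment can have slope of order $1/\sigma$.

That mixing can improve monitoring is also observed in [1] and by Kandori [8], and its value in team contracts is studied in [9]. Linear duality between incentives and undetectable deviations is standard in finite games. See Legros and Matsushima [10] and Rahman and Obara [11], the latter with a mediator. Lemma 3 applies this duality to marginal incentives. We use no mediator, and the exponent $1/k$ comes from the independence of the users' actions.

Noise has long been known to eliminate pure equilibria. Nash [12] and Carlsson [13] used it to select a bargaining outcome, and Proposition 2 is in that spirit, although it ranges over all intervention rules and mixed equilibria. Bagwell [14] showed that noise can destroy the value of commitment in pure strategies, and van Damme and Hurkens [15] restored it with mixed strategies. Proposition 3 shows when mixing performs a similar repair for intervention.

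Frick, Iijima, and Ishii [16] obtained optimal exponential rates of convergence to the first best for one agent with finitely many actions. The power laws found here arise from the conflict between the first-order conditions of several users.

## VI. Conclusion and Future Research

For the smooth games studied here, accuracy and capability do not by themselves determine whether intervention works. The form of the sensor also matters. Its symmetries determine, apart from borderline cases, which targets can be approached, and the number of users needed to break them determines the rate.

Several questions remain. We have not classified borderline targets when some user is capped or the rank condition fails. For $k^*=1$ we have not found the exact order of the error. As in [1], the manager knows the payoffs and selects the equilibrium, and our rules also depend on the noise distribution. It would be useful to relax these requirements, to allow vector actions, and to determine how the constants grow with $N$.

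## Appendix A: Proof of Lemma 5

Choose $c_\phi,H>0$ with $c_\phi\le\partial_i\phi$ and $|\partial_ih|\le H$ on $A$. Put
$$\tau=\frac{c_\phi\Delta}{5H},\qquad\rho=\frac{2\tau}{c_\phi}.$$
Then $4\tau<\Delta$ and $H\rho+2\tau<\Delta$. The *window* of $b$ is the ball of radius $\tau$ around $y_b=h(x_b)$. By (b), the centers are at least $\Delta$ apart, so the windows are disjoint.

We have $\tau/\sigma\ge c\sigma^{-\epsilon}$. Hence the integrals of $\psi$ and of the absolute values of its first two derivatives outside a ball of radius $\tau/(2\sigma)$ are $O(\sigma^2)$. No constant below depends on $C_0$.

*Step 1: The rule.* Let $K(w)=\mathbb E\,\psi(w+\xi)$. Then
$$K(0)-K(w)=\tfrac12\|\psi(\cdot+w)-\psi\|_2^2.$$
This function is positive for $w\ne0$, tends to $K(0)$ at infinity, and has the positive definite Hessian $\int\nabla\psi\,\nabla\psi^{\mathsf T}$ at zero. Therefore
$$\nabla K(0)=0,\qquad K(0)-K(w)\ge c\min\{|w|^2,1\}.\tag{8}$$

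Let $J=(\nabla^2K(0))^{-1}$ and $c_1=1/(4\|\psi\|_\infty)$. For parameters $\tilde p_b,\tilde Z_b$, define on all of $\mathbb R^d$
$$f_b(y_b+\sigma w)=\tilde p_b+c_1\delta_b\,[K(0)-\psi(w)]\,\overline p+\sigma\tilde Z_bJ\nabla\psi(w).$$
Let $f=f_b$ on the window of $b$, and let $f=\overline p$ outside all windows. Write $F(y)=\mathbb Ef(y+\sigma\xi)$ and $F_b(y)=\mathbb Ef_b(y+\sigma\xi)$. Then
$$F_b(y_b+\sigma w)=\tilde p_b+c_1\delta_b\,[K(0)-K(w)]\,\overline p+\sigma\tilde Z_bJ\nabla K(w).\tag{9}$$
In particular, $F_b$ has value $\tilde p_b$ and derivative $\tilde Z_b$ at $y_b$.

The difference $(F-F_b)(y_b+\sigma w)$ is the integral of $(f-f_b)(y_b+\sigma w')\,\psi(w'-w)$ over $|w'|>\tau/\sigma$. For $|w|\le H$, this difference and its first two derivatives in $w$ are affine functions of the parameters $(\tilde p_b,\sigma\tilde Z_b)_b$, with coefficients $O(\sigma^2)$. The equations
$$F(y_b)=p_b,\qquad\sigma F'(y_b)=\sigma Z_b\qquad(b\in B)$$
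thus form a linear system close to the identity. Since $\sigma|Z_b|$ is bounded by (c), they have a solution with $\tilde p_b=p_b+O(\sigma^2)$ and $\sigma\tilde Z_b=\sigma Z_b+O(\sigma^2)$. Fix this solution.

For all $y$,
$$|f_b(y)-p_b|\le\delta_b/4+C(\sigma|Z_b|+\sigma^2).$$
By (c), this is less than $\delta_b$ when $C_0$ is large. So every $f_b$ takes values in $P$, and $f$ is an intervention rule. Taylor's theorem gives, for $|w|\le H$,
$$F(y_b+\sigma w)=p_b+\sigma Z_bw+c_1\delta_b\,[K(0)-K(w)]\,\overline p+O\big((\sigma|Z_b|+\sigma^2)|w|^2\big).\tag{10}$$

We have $v_i(f,a)=u_i^0(a)-F(h(a))\cdot L_i(a)$. By (B1), all of user $i$'s labels give it the same payoff $U_i$. It remains to show that no action $\beta\in A_i$ gives more.

*Step 2: Deviations near a label.* Suppose that $\beta=x_l+s$ with $l\in B_i$ and $|s|\le\rho$. Fix $b$ with $b_i=l$. Put $a'=(\beta,x_{b_{-i}})$ and $w=(h(a')-y_b)/\sigma$. Then $c_\phi|s|/\sigma\le|w|\le H|s|/\sigma$.

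If $|s|\le\sigma$, use (8), (10), and $\sigma w=s\,\partial_ih(x_b)+O(s^2)$ to obtain
$$v_i(f,a')\le u_i(p_b,x_b)+s\big[\partial_iu_i(p_b,x_b)-\langle W_i(x_b),Z_b\rangle\big]+\frac{s^2}{\sigma^2}\big[C(\sigma|Z_b|+\sigma^2)-c\delta_b\big].$$
The last bracket is nonpositive when $C_0$ is large. Averaging over $b_{-i}$ bounds the deviation payoff by $U_i+sU_i'(l)$. By (B2) this is at most $U_i$, since $s\le0$ at a cap label.

If $\sigma<|s|\le\rho$, then $h(a')$ is more than $2\tau$ from every center other than $y_b$. The signal therefore enters another window with probability $O(\sigma^2)$. Outside all windows the rule plays $\overline p$, which hurts user $i$ at least as much as $f_b$ does. Hence
$$F(h(a'))\cdot L_i(a')\ge F_b(h(a'))\cdot L_i(a')-O(\sigma^2).$$
Since $|w|\ge c_\phi$ and $|s|\le C\Delta$, (8) and (9) give
$$v_i(f,a')\le u_i(p_b,x_b)+C(\Delta+\sigma|Z_b|)-c\delta_b\le u_i(p_b,x_b)$$
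when $C_0$ is large. Averaging again bounds the deviation payoff by $U_i$.

*Step 3: Deviations far from all labels.* Suppose that $|\beta-x_l|>\rho$ for all $l\in B_i$. Call a profile $z\in B_{-i}$ of main labels a *hit* if $|\phi(\beta,x_z)-\phi(x_b)|<2\tau$ for some $b\in B$.

Let $z$ be a hit, with its profile $b$. We cannot have $b_{-i}=z$, since that would give $|\beta-x_{b_i}|<\rho$. So $b_j\ne z_j$ for some $j\ne i$. If another hit $z'$ had $z_j'\ne z_j$, a discrepancy of the second kind would be less than $4\tau<\Delta$, contrary to (b). All hits therefore share user $j$'s label, and their total probability is at most $1/M$.

At any other profile of main labels, the signal misses all windows except with probability $O(\sigma^2)$. Some opponent draws a rare label with probability $O(\eta_0)$. By (a) and the choice of $M$, the deviation payoff is at most
$$u_i(\overline a_0,\beta,a_{-i}^*)+\zeta/2+C(\eta_0+\sigma^2)\le u_i^0(a^*)-\zeta/2+C(\eta_0+\sigma^2).$$
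Condition (a) also gives $U_i\ge u_i^0(a^*)-C\eta_0$. The deviation is unprofitable when $\eta_0$ and $\sigma_0$ are small. ∎

## Appendix B: Proofs of Corollaries 2 and 3

*Proof of Corollary 2.* Let $\lambda=\lambda^\nu$ be a 2-symmetry. The function $\sum_i\lambda_i(a_i)\omega_i(a)$ vanishes on every coordinate plane through $a^*$. Its first derivatives express each $\lambda_i'(a_i^*)$ linearly in $\nu$, with coefficients that involve derivatives of $\phi$ of order at most two. Its value and mixed derivatives at $a^*$ give
$$\sum_i\nu_i\omega_i=0,\qquad\lambda_1'\,\partial_j\omega_1+\lambda_j'\,\partial_1\omega_j+\sum_i\nu_i\,\partial_1\partial_j\omega_i=0\quad(2\le j\le N).$$
These are $N$ linear equations in $\nu$. If their determinant is nonzero, then $\Lambda_2=\{0\}$. This condition is open in the $C^3$ topology.

For density, add $\frac\chi2(a_1-a_1^*)\sum_{j\ge2}(a_j-a_j^*)^2$ to $\phi$. The first equation is unchanged, and equation $j$ gains the term $\chi\,\ell_j(\overline a_0,a^*)\,\nu_j$. The determinant is a polynomial in $\chi$ with leading coefficient $\omega_1(a^*)\prod_{j\ge2}\ell_j(\overline a_0,a^*)\ne0$. It is therefore nonzero for all sufficiently small $\chi\ne0$. The rate follows from Proposition 4. ∎

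*Proof of Corollary 3.* Part (i) follows from (7), Jensen's inequality, and the Lipschitz continuity of $u_0$.

For (ii), take an attainable pair with small loss $\Gamma$, and put $\hat a=\mathbb Ea$. By (7), both $\mathbb E|a-a^*|^2$ and $\mathbb E\,\ell_i(a_0,a)$ are $O(\Gamma)$.

We first bound the spread of the actions. Let $\overline u_i(\beta)=\mathbb E\,u_i^0(\beta,a_{-i})$. Almost surely, $\overline u_i(a_i)$ equals user $i$'s equilibrium payoff plus the nonnegative quantity $\mathbb E[\ell_i\mid a_i]$. For an independent copy $a_i'$ of $a_i$, it follows that $\mathbb E|\overline u_i(a_i)-\overline u_i(a_i')|\le C\Gamma$. On a fixed interval around $a_i^*$ we have $\overline u_i'\ge g_i/2$, and $a_i$ leaves this interval with probability $O(\Gamma)$. Thus
$$\mathbb E|a_i-\hat a_i|\le\mathbb E|a_i-a_i'|\le C\Gamma.\tag{11}$$

Let $\nu$ be the orthogonal projection of $g$ onto $\omega(\hat a)^\perp$. Define $\lambda$ by (1), with $\hat a$ in place of $a^*$. Its derivatives up to order $N$ are bounded uniformly in $\hat a$. Since $g$ is not parallel to $\omega(a^*)$, the left side of (2) is at least $c$ when $\Gamma$ is small.

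By the hypotheses on $d$ and the losses, $R_\lambda$ is a multiple of $\sum_i\lambda_i\omega_i$. It therefore vanishes whenever $a$ differs from $\hat a$ in at most one coordinate. The argument for Proposition 1(ii), centered at $\hat a$, gives
$$c\le\frac C\sigma\,\big(\mathbb E|a-\hat a|\big)^2.$$
For pure actions the right side is zero, so their loss cannot be small. In general, (11) gives $\Gamma\ge c\sqrt\sigma$. If $\Lambda_2=\{0\}$, part (i) and Proposition 4 give the matching upper bound. ∎
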